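# Sharp Thresholds and Blind Attacks for Deception in Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a social learning network can mislead its peers by running the prescribed protocol with fake likelihood functions. Ntemos, Bordignon, Vlaski and Sayed showed that, with two hypotheses, an informative adversary can do so without knowing the true state. Their construction uses the adversary's centrality and the divergences of the normal agents, and it requires the floor $\epsilon$ on the fake probabilities to be small. We remove the restriction to two hypotheses and the need for network information, and we determine how small the floor must be. For any number of hypotheses and adversaries, we find the sharp leading term of the logarithm of the critical floor. For two hypotheses and one adversary, we find the critical floor itself up to a factor that tends to one. We then give a blind attack, in which each adversary uses only its own observation model. It succeeds for small $\epsilon$ as soon as one adversary is informative. With two hypotheses, ignorance of the network costs at most a fourth power of the floor, and the exponent four is optimal. Finally, we characterize when the adversaries can choose which wrong hypothesis is accepted.

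**Index Terms:** social learning, malicious agents, inferential attacks, misspecified models, minimax tests.

## I. Introduction

In non-Bayesian social learning, agents try to identify an unknown state by alternating between a local Bayesian update and an exchange of beliefs with their neighbors. When all agents use correct models and can collectively distinguish the hypotheses, the network learns the truth [3]–[5]. However, an agent does not see the data or the model behind a belief that it receives, so it is exposed to neighbors whose models have been corrupted.

Ntemos, Bordignon, Vlaski and Sayed [1], [2] formalized this threat as an *inferential attack*. The adversaries replace their likelihoods by fixed probability mass functions (PMFs) whose entries are at least $\epsilon$, and otherwise obey the protocol. They do not know the true state, so one choice of fake PMFs has to work for every state. In this work we determine when such a choice exists, and how much the adversaries must know in order to make it.

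### A. Prior works

The closest result is [1, Theorem 2]. For two hypotheses, it constructs fake PMFs that differ on two observation symbols, and it gives a condition on $\epsilon$ for deception. The construction uses the divergences of the normal sub-network, which [1, Remark 2] describes as the minimal information needed. Its extension to several adversaries [1, Corollary 1] requires each informative adversary to be strong enough on its own. A second strategy in [1] needs no network information. It is guaranteed only for *separable* observations [1, Theorem 4], and in other cases it can fail for every $\epsilon$.

Other works study Byzantine attacks on a fusion center [7], resilient learning rules [8], and the detection of malicious agents [9]. Beliefs can also be controlled through the topology of a weakly connected graph [10], [11], or distorted by the sharing of likelihoods [12]. These works do not address the design problem considered here, and we are not aware of a later strengthening of [1, Theorem 2].

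Several of our tools are borrowed. Lemma 1 is a network form of Berk's theorem [6], known from [1], [4], [5]. Linearizing the design problem through log-likelihood ratios is an idea of [1, Appendix C]. The slopes of the feasible region found there do not depend on the network, which foreshadows the two-hypothesis case of Theorem 3. Minimax tests are classical [13], and summing inequalities around a cycle is standard in mechanism design [14]. Finally, our existence conditions parallel two results on fair division. Strongly proportional divisions exist when the measures are not all equal [15], and super envy-free divisions exist when they are linearly independent [16]. Our setting has the additional constraint that every fake likelihood must sum to one.

### B. Our Contribution

We allow any finite number $M\ge2$ of hypotheses and any number of adversaries.

1. We determine the *critical floor* $\epsilon^\star$, above which every attack fails. Theorem 1 gives the sharp leading term of $\log(1/\epsilon^\star)$. In the setting of [1, Theorem 2], Theorem 2 gives $\epsilon^\star$ up to a factor that tends to one exponentially fast. The value of $\log(1/\epsilon)$ needed by the two-symbol construction can exceed the optimum by a factor proportional to the alphabet size.
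2. We construct a blind attack that needs no network information, no coordination and no separability (Theorem 3). The contributions of different adversaries add up.
3. For two hypotheses, if a fully informed coalition succeeds at floor $\epsilon$, then the blind attack succeeds at a constant times $\epsilon^4$. No network-independent rule achieves a smaller exponent (Theorem 4).
4. We characterize the maps from true states to wrong states that the adversaries can impose on every network (Theorem 5).

### C. Notation

Random variables are written in boldface. PMFs are treated as vectors, with $\langle f,g\rangle=\sum_\zeta f(\zeta)g(\zeta)$. Logarithms are natural, and functions of vectors act entrywise. We write $x^\pm=\max\{\pm x,0\}$, and $1_E$ is the indicator of a set $E$. The total variation distance is $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. Recall that $\langle P-Q,c\rangle\le \mathrm{TV}(P,Q)$ whenever $0\le c\le1$.

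## II. System Model

The agents are divided into a normal set $\mathcal N^n$ and a malicious set $\mathcal N^m$. The true state $\theta^\star$ belongs to $\Theta=\{\theta_1,\dots,\theta_M\}$ and is unknown to all of them. At time $i$, agent $k$ observes $\boldsymbol\zeta_{k,i}$ in a finite alphabet $\mathcal Z_k$ of size $z_k\ge2$. The observations are i.i.d. over time, with PMF $L_k(\theta^\star)=L_k(\cdot|\theta^\star)$. Agent $k$ holds a belief $\boldsymbol\mu_{k,i}$ over $\Theta$ and weighs its neighbors according to a left-stochastic matrix $A=[a_{\ell k}]$. We use the assumptions of [1].

**Assumption 1 (Finite divergences).** For each agent $k$, the PMFs $L_k(\theta)$, $\theta\in\Theta$, have a common support.

**Assumption 2 (Positive initial beliefs).** $\mu_{k,0}(\theta)>0$ for all $k$ and $\theta$.

**Assumption 3 (Strong connectivity).** The graph is strongly connected and has a self-loop.

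Consequently, $Au=u$ for a unique positive probability vector $u$. Its entry $u_k$ is the *centrality* of agent $k$. We put $U=\sum_{k\in\mathcal N^m}u_k$ and $z=\max_{k\in\mathcal N^m}z_k$.

**Assumption 4 (Floor).** Each adversary $k$ uses fixed PMFs $\widehat L_k(\theta)$, $\theta\in\Theta$, whose entries are at least $\epsilon$, where $0<\epsilon<1/z$.

We call such a collection of PMFs an *attack with floor* $\epsilon$.

## III. Social Learning with Adversaries

Set $\widehat L_k=L_k$ for the normal agents. Every agent then performs the updates

$$
\boldsymbol\psi_{k,i}(\theta)\propto \widehat L_k(\boldsymbol\zeta_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}(\theta),\qquad
\boldsymbol\mu_{k,i}(\theta)\propto\prod_\ell\boldsymbol\psi_{\ell,i}(\theta)^{a_{\ell k}}.\tag{1}
$$

The attack *deceives* the network if, for every value of $\theta^\star$, we have $\boldsymbol\mu_{k,i}(\theta^\star)\to0$ almost surely (a.s.) for all $k$. Define

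$$
S(\theta^\star,\theta)=\sum_{k\in\mathcal N^n}u_kD_{KL}\big(L_k(\theta^\star)\|L_k(\theta)\big),\qquad
R(\theta^\star,\theta)=\sum_{k\in\mathcal N^m}u_k\Big\langle L_k(\theta^\star),\log\frac{\widehat L_k(\theta)}{\widehat L_k(\theta^\star)}\Big\rangle .
$$

Let $S_{\min}$ and $S_{\max}$ be the extreme values of $S(\theta^\star,\theta)$ over $\theta\ne\theta^\star$.

**Lemma 1 (Belief convergence).** *For all $k$ and $\theta$,*

$$
\frac1i\log\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\theta^\star)}\to R(\theta^\star,\theta)-S(\theta^\star,\theta)\quad\text{a.s.}
$$

*Hence the network is deceived if every $\theta^\star$ has some $\theta\neq\theta^\star$ with $R(\theta^\star,\theta)>S(\theta^\star,\theta)$. The same condition with a weak inequality is necessary.*

*Proof.* See Appendix A.

We measure the information available to the adversaries by

$$
\Delta_k=\max_{\theta,\theta'}\mathrm{TV}\big(L_k(\theta),L_k(\theta')\big),\qquad
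\Delta_u=\max_{\theta,\theta'}\sum_{k\in\mathcal N^m}u_k\,\mathrm{TV}\big(L_k(\theta),L_k(\theta')\big).
$$

Adversary $k$ is *informative* if $\Delta_k>0$. This only requires it to distinguish one pair of hypotheses.

**Lemma 2 (A limit on every attack).** *If an attack with floor $\epsilon$ deceives the network, then $\Delta_u\log(1/\epsilon)\ge S_{\min}$.*

*Proof.* See Appendix A.

The next definition reduces the design of fake PMFs to a piecewise linear problem.

**Definition 1 (Cost table).** A cost table for adversary $k$ is a family of vectors $c_k(\theta)\in[0,1]^{\mathcal Z_k}$, $\theta\in\Theta$, each of which has at least one zero entry.

The zero entry accounts for the normalization of a PMF. For a collection $c$ of tables, one for each adversary, let

$$
G_c(\theta^\star,\theta)=\sum_{k\in\mathcal N^m}u_k\big\langle L_k(\theta^\star),\,c_k(\theta^\star)-c_k(\theta)\big\rangle .
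$$

**Lemma 3 (Cost representation).** *Given a cost table and $t>0$, the PMFs*

$$
\widehat L_k(\zeta|\theta)\propto e^{-t\,c_k(\zeta|\theta)}\tag{2}
$$

*have floor $e^{-t}/z_k$. For some scalars $e_k(\theta)\in[0,\log z_k]$, they satisfy*

$$
\log\widehat L_k(\theta)=-t\,c_k(\theta)-e_k(\theta).\tag{3}
$$

*Conversely, every attack with floor $\epsilon$ satisfies (3) for some cost tables, with $t=\log(1/\epsilon)$.*

*Proof.* See Appendix A.

When all adversaries use the same $t$, relation (3) gives

$$
\big|R(\theta^\star,\theta)-R(\theta^\star,\theta')-t\big[G_c(\theta^\star,\theta)-G_c(\theta^\star,\theta')\big]\big|\le U\log z.\tag{4}
$$

Taking $\theta'=\theta^\star$ shows that $|R-tG_c|\le U\log z$.

### A. Attack strategies with known network divergences

Let $\epsilon^\star$ be the supremum of the floors at which some attack deceives the network. Here the adversaries may coordinate and may know everything except $\theta^\star$.

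**Theorem 1 (Critical floor, general case).** *Suppose that $S_{\min}>0$ and that some adversary is informative. Define*

$$
\Gamma=\max_c\ \min_{\theta^\star}\ \max_{\theta\ne\theta^\star}\frac{G_c(\theta^\star,\theta)}{S(\theta^\star,\theta)},\qquad \rho=\frac{U\log z}{S_{\min}},
$$

*where $c$ ranges over collections of cost tables. Then*

$$
1-\rho\le\Gamma\log\frac1{\epsilon^\star}\le1+2\rho,\tag{5}
$$

*and*

$$
\frac{\Delta_u}{4S_{\max}}\le\Gamma\le\frac{\Delta_u}{S_{\min}}.\tag{6}
$$

*Proof.* See Appendix B.

Thus $\log(1/\epsilon^\star)\sim1/\Gamma$ as $\rho\to0$, that is, as the adversaries become weak relative to the normal agents. Once we fix the zeros of the tables and the choice of $\theta$ for each $\theta^\star$, the problem defining $\Gamma$ is a linear program. The constants in (6) do not depend on $M$ or on the alphabets.

In the setting of [1, Theorem 2] we can say more. Let $M=2$ and $\mathcal N^m=\{k\}$, and put

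$$
P=L_k(\theta_1),\quad Q=L_k(\theta_2),\quad s_1=\frac{S(\theta_1,\theta_2)}{u_k},\quad s_2=\frac{S(\theta_2,\theta_1)}{u_k}.
$$

For $X\in\mathbb R^{\mathcal Z_k}$, let $\Phi(X)=\max\{\sum_\zeta e^{X^+(\zeta)},\sum_\zeta e^{X^-(\zeta)}\}$. Define $\epsilon^\circ$ by the convex program

$$
\frac1{\epsilon^\circ}=\min\big\{\Phi(X):\ \langle P,X\rangle\ge s_1,\ \ \langle Q,X\rangle\le-s_2\big\}.\tag{7}
$$

**Theorem 2 (Critical floor, two hypotheses and one adversary).** *Let $P\ne Q$ and $s=\min\{s_1,s_2\}>0$. Then*

$$
(1-e^{-s})\,\epsilon^\circ\le\epsilon^\star\le\epsilon^\circ .\tag{8}
$$

*If the two sums in $\Phi$ are equal at a minimizer of (7), then $\epsilon^\star=\epsilon^\circ$. Moreover, $e^{-T^\circ}/z\le\epsilon^\circ\le e^{-T^\circ}$, where*

$$
T^\circ=\max_{0\le\lambda\le1}\frac{\lambda s_1+(1-\lambda)s_2}{\|\lambda P-(1-\lambda)Q\|_1}.\tag{9}
$$

*Proof.* See Appendix C.

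**Remark 1.** The factor $1-e^{-s}$ cannot be replaced by a positive constant. Take $P=(2\eta,1-2\eta)$ and $Q=(\eta,1-\eta)$ with $\eta$ small. A deceiving attack has $\langle P,\log\widehat L_k(\theta_2)\rangle>\langle P,\log\widehat L_k(\theta_1)\rangle$ and the reverse inequality for $Q$. Subtracting shows that the first symbol $\zeta^1$ satisfies $\widehat L_k(\zeta^1|\theta_1)<\widehat L_k(\zeta^1|\theta_2)$. The function $2\eta\log y+(1-2\eta)\log(1-y)$ decreases for $y\ge2\eta$, so $\widehat L_k(\zeta^1|\theta_1)<2\eta$. Hence $\epsilon^\star\le2\eta$, whereas $\epsilon^\circ\to1/2$ as $s_1,s_2\to0$. In particular, bounds on the likelihood ratios alone, such as those used in [1, Appendix C], do not guarantee the floor.

### B. Attack strategies with unknown network divergences

An adversary that acts alone cannot know which wrong hypothesis the other adversaries promote. We therefore ask it to make the true hypothesis more costly than the *average* wrong hypothesis. This property is preserved under sums with arbitrary positive weights. Define the *gain*

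$$
\gamma_k=\max_{c_k}\ \min_{\theta^\star}\ \frac1{M-1}\sum_{\theta\ne\theta^\star}\big\langle L_k(\theta^\star),\,c_k(\theta^\star)-c_k(\theta)\big\rangle,\tag{10}
$$

where $c_k$ ranges over cost tables.

**Lemma 4 (Informative adversaries have positive gain).** *For every $M\ge2$,*

$$
\gamma_k\ge\frac{\Delta_k}{8(M-1)}.
$$

*For $M=2$, with $P=L_k(\theta_1)$ and $Q=L_k(\theta_2)$,*

$$
\gamma_k=\max_{\|x\|_\infty\le1}\min\{\langle P,x\rangle,-\langle Q,x\rangle\}=\min_{0\le\lambda\le1}\|\lambda P-(1-\lambda)Q\|_1\ge\frac{\Delta_k}2 .\tag{11}
$$

*Proof.* See Appendix D, where explicit tables meeting these lower bounds are given.

For $M=2$, the function $(1+x)/2$ is a randomized test between $P$ and $Q$. Thus $(1-\gamma_k)/2$ is the minimax error probability of a test based on one observation.

The *blind attack* is defined as follows. Adversary $k$ computes

$$
t_k=\log\frac1{z_k\epsilon},\qquad g_k=\big(\gamma_kt_k-\log z_k\big)^+ .
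$$

If $g_k>0$, it uses (2) with $t=t_k$ and a table attaining (10). Otherwise, it uses the uniform PMF for every hypothesis. This choice has floor $\epsilon$ and depends only on $\epsilon$ and the adversary's own PMFs.

**Theorem 3 (Blind deception).** *For any $M\ge2$ and any number of adversaries, the blind attack deceives every network in which*

$$
\sum_{k\in\mathcal N^m}u_kg_k>\max_{\theta^\star}\frac1{M-1}\sum_{\theta\ne\theta^\star}S(\theta^\star,\theta).\tag{12}
$$

*In particular, if at least one adversary is informative, it deceives any given network for all sufficiently small $\epsilon$. If no adversary is informative and $S_{\min}>0$, then no attack deceives the network.*

*Proof.* See Appendix D.

As in [1, Theorem 4], the fake PMFs do not depend on the network, but the range of successful floors does. By Lemma 2, this dependence is unavoidable.

**Remark 2.** Up to terms that do not depend on $\epsilon$, the left side of (12) is at least $\frac{\log(1/\epsilon)}{8(M-1)}\sum_ku_k\Delta_k$. The order $1/M$ cannot be improved in a bound of this form. Take $M$ adversaries of equal centrality, where adversary $j$ has PMF $Q$ under $\theta_j$ and PMF $P$ under all other hypotheses. Then $\Delta_u=\frac2M\sum_ku_k\Delta_k$, and Lemma 2 applies to every attack.

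## IV. Analysis of the Blind Attack

We now compare the blind attack with the best informed attack on the same network. For lower bounds, we need to know which divergences a network can have.

**Lemma 5 (Realizable divergences).** *Fix the adversaries, positive centralities for them with $U<1$, and positive numbers $S^\circ(\theta,\theta')$ for $\theta\ne\theta'$. There are networks with these centralities in which $S$ is arbitrarily close to $S^\circ$.*

*Proof.* See Appendix E.

A *network-independent rule* is any choice of fake PMFs as a function of the floor and of the true PMFs of all the adversaries.

**Theorem 4 (The price of not knowing the network).** *Let $M=2$.*

1. *Suppose that some adversary is informative, and let $\kappa=\frac12\min_{k:\Delta_k>0}z_k^{-1-1/\gamma_k}$. In every network, if some attack with floor $\epsilon$ deceives, then so does the blind attack with floor $\kappa\epsilon^4$.*
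2. *For every $\beta\in(0,4)$, there is a pair of adversaries for which no network-independent rule has this property with floor $\kappa'\epsilon^\beta$, for any constant $\kappa'>0$.*

*Proof.* See Appendix F.

## V. Deception toward Prescribed Hypotheses

When $M\ge3$, the adversaries may care about which wrong hypothesis is accepted. A *deception map* is a function $\sigma:\Theta\to\Theta$ without fixed points. An attack *enforces* $\sigma$ if, for every $\theta^\star$, we have $\boldsymbol\mu_{k,i}(\sigma(\theta^\star))\to1$ a.s. for all $k$.

**Theorem 5 (Enforceable maps).** *Fix the adversaries and their true PMFs. For a deception map $\sigma$, the following are equivalent.*

1. *In every network, some attack with a positive floor enforces $\sigma$.*
2. *There are cost tables such that*

$$
\sum_{k\in\mathcal N^m}\big\langle L_k(\theta^\star),\,c_k(\theta)-c_k(\sigma(\theta^\star))\big\rangle>0\quad\text{for all }\theta^\star\text{ and all }\theta\ne\sigma(\theta^\star).\tag{13}
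$$

*When they hold, $\sigma$ is enforced by (2) for all large $t$, with tables that depend on the network only through the ratios of the adversaries' centralities.*

*Furthermore, they hold for every deception map if and only if the $M$ stacked vectors $(L_k(\theta))_{k\in\mathcal N^m}$, $\theta\in\Theta$, are linearly independent.*

*Proof.* See Appendix G.

Thus a single adversary with linearly independent PMFs can make the network accept any prescribed wrong function of the truth. Its table requires no knowledge of the truth or of the network.

## VI. Examples

**Example 1 (Non-separable observations).** Let all agents have the PMFs $P=(0.8,0.2)$ and $Q=(0.55,0.45)$, as in the simulations of [1]. The network-independent strategy of [1] gives $R(\theta_2,\theta_1)=-0.1\,U\log\frac{1-\epsilon}\epsilon<0$, so it fails for every $\epsilon$.

In contrast, (11) gives $\gamma_k=5/27$, attained at $x=(13/27,-1)$. At the floor $\epsilon=10^{-5}$ used in [1], we have $g_k>1.31$. The right side of (12) is less than $0.159(1-U)$. The blind attack therefore deceives the network under both hypotheses, on every topology with $U\ge0.11$.

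**Example 2 (Large alphabets).** Consider one adversary with $z$ even. Let $P$ equal $(1+\Delta)/z$ on the first half of the alphabet and $(1-\Delta)/z$ on the second half. Let $Q$ be obtained by exchanging the halves, and let $s_1=s_2=s$.

If $m_1,m_2$ are the averages of a feasible $X$ over the two halves, then $\Delta(m_1-m_2)=\langle P-Q,X\rangle\ge2s$. Jensen's inequality gives $\Phi(X)\ge\frac z2(1+e^{s/\Delta})$. The vector equal to $\pm s/\Delta$ on the two halves is feasible and attains this bound with equal sums. By Theorem 2,

$$
\epsilon^\star=\frac{2}{z\,(1+e^{s/\Delta})}.
$$

If the log-likelihood ratio $X$ vanishes outside two symbols, as in [1, Theorem 2], then $2s\le\langle P-Q,X\rangle\le(4\Delta/z)\log(1/\epsilon)$. Such an attack requires $\epsilon\le e^{-zs/(2\Delta)}$. For $z=20$, $\Delta=0.6$ and $s=3$, this means $\epsilon<2\times10^{-22}$, whereas $\epsilon^\star\approx6.7\times10^{-4}$.

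## VII. Conclusions

One informative adversary suffices to deceive a network with any finite number of hypotheses, and it can design its attack from its own model alone. We determined the critical floor to leading order in general, and to a vanishing relative error for two hypotheses and one adversary. We also found the optimal exponent for blind attacks with two hypotheses, and characterized the enforceable deception maps. These results concern finite alphabets, fixed fake PMFs and the log-linear rule without a detection mechanism. The constants in (6) and in the general bound of Lemma 4 have not been optimized.

## Appendix A: Proofs of Lemmas 1–3

*Lemma 1.* Collect the ratios $\log[\boldsymbol\mu_{k,i}(\theta)/\boldsymbol\mu_{k,i}(\theta^\star)]$ in a vector $\boldsymbol\lambda_i$. Collect the ratios $\log[\widehat L_k(\boldsymbol\zeta_{k,i}|\theta)/\widehat L_k(\boldsymbol\zeta_{k,i}|\theta^\star)]$ in a vector $\boldsymbol y_i$. By (1), $\boldsymbol\lambda_i=A^{\mathsf T}(\boldsymbol\lambda_{i-1}+\boldsymbol y_i)$.

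The vectors $\boldsymbol y_i$ are i.i.d. and a.s. bounded, and $(A^{\mathsf T})^j$ converges geometrically to $\mathbb 1u^{\mathsf T}$. Hence every entry of $\boldsymbol\lambda_i$ equals $\sum_{j\le i}u^{\mathsf T}\boldsymbol y_j+O(1)$. The strong law of large numbers gives the stated limit.

If the limit is positive for some $\theta$, then $\boldsymbol\mu_{k,i}(\theta^\star)\to0$. If it is negative for all $\theta\ne\theta^\star$, then $\boldsymbol\mu_{k,i}(\theta^\star)\to1$. ∎

*Lemma 2.* Let $c_k(\theta)$ be any vectors with entries in $[0,1]$, not necessarily having a zero, and let $\sigma:\Theta\to\Theta$ have no fixed point. The map $\sigma$ has a cycle $\vartheta_1,\dots,\vartheta_r$. With cyclic indices,

$$
\sum_{j=1}^rG_c(\vartheta_j,\vartheta_{j+1})=\sum_{j=1}^r\sum_{k\in\mathcal N^m}u_k\big\langle L_k(\vartheta_j)-L_k(\vartheta_{j-1}),\,c_k(\vartheta_j)\big\rangle\le r\Delta_u .
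$$

Therefore

$$
\min_{\theta^\star}G_c(\theta^\star,\sigma(\theta^\star))\le\Delta_u .\tag{14}
$$

Given a deceiving attack, put $T=\log(1/\epsilon)$ and $c_k=-T^{-1}\log\widehat L_k$, so that $R=TG_c$. By Lemma 1, we can choose $\sigma(\theta^\star)\ne\theta^\star$ with $R(\theta^\star,\sigma(\theta^\star))\ge S_{\min}$ for every $\theta^\star$. Now apply (14). ∎

*Lemma 3.* Since $c_k(\theta)$ is nonnegative and has a zero entry, the normalizing sum in (2) lies in $[1,z_k]$. This gives (3) and the floor.

Conversely, let $m\in[1/z_k,1]$ be the largest entry of $\widehat L_k(\theta)$. Take $c_k(\theta)=t^{-1}\log(m/\widehat L_k(\theta))$ and $e_k(\theta)=-\log m$. ∎

## Appendix B: Proof of Theorem 1

We begin with (6). The zero tables show that $\Gamma\ge0$. For optimal tables, let $\sigma(\theta^\star)$ attain the inner maximum in the definition of $\Gamma$. Then $G_c(\theta^\star,\sigma(\theta^\star))\ge\Gamma S_{\min}$ for all $\theta^\star$, and (14) gives the upper bound.

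For the lower bound, let the pair $a,b\in\Theta$ attain $\Delta_u$, and put $d_k=\mathrm{TV}(L_k(a),L_k(b))$. If $d_k=0$, give adversary $k$ the zero table. Otherwise, define

$$
E=\{\zeta:L_k(\zeta|a)>L_k(\zeta|b)\},\qquad p_\theta=L_k(E|\theta),\qquad\tau=\tfrac12(p_a+p_b).
$$

Set $c_k(a)=(1-\tau)1_E$ and $c_k(b)=\tau1_{E^c}$. For every other $\theta$, set $c_k(\theta)=1_E$ if $p_\theta\ge1/2$, and $c_k(\theta)=1_{E^c}$ otherwise. This is a cost table because $E$ and $E^c$ are nonempty.

Since $c_k(a)-c_k(b)=1_E-\tau$, adversary $k$ contributes $u_kd_k/2$ to each of $G_c(a,b)$ and $G_c(b,a)$. For $\theta^\star\notin\{a,b\}$, write $p=p_{\theta^\star}$. Then

$$
\Big\langle L_k(\theta^\star),\,c_k(\theta^\star)-\frac{c_k(a)+c_k(b)}2\Big\rangle=\max\{p,1-p\}-\frac{(1-\tau)p+\tau(1-p)}2\ge\frac14\ge\frac{d_k}4 .
$$

Summing with weights $u_k$ shows that $G_c(\theta^\star,a)$ or $G_c(\theta^\star,b)$ is at least $\Delta_u/4$. This proves (6), and in particular $\Gamma>0$.

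Next, suppose that an attack with floor $\epsilon$ deceives, and represent it as in Lemma 3. By Lemma 1 and (4), every $\theta^\star$ has some $\theta\neq\theta^\star$ with

$$
\log(1/\epsilon)\,G_c(\theta^\star,\theta)\ge S(\theta^\star,\theta)-U\log z\ge(1-\rho)S(\theta^\star,\theta).
$$

Hence $\Gamma\log(1/\epsilon)\ge1-\rho$.

Conversely, use (2) with optimal tables and any $t>(1+\rho)/\Gamma$. Every $\theta^\star$ then has some $\theta\ne\theta^\star$ with

$$
R(\theta^\star,\theta)\ge t\,\Gamma S(\theta^\star,\theta)-\rho S_{\min}>S(\theta^\star,\theta).
$$

This attack deceives and has floor $e^{-t}/z$. Therefore $\Gamma\log(1/\epsilon^\star)\le1+\rho+\Gamma\log z$. Finally, $\Gamma\log z\le\rho$, by (6) and $\Delta_u\le U$. ∎

## Appendix C: Proof of Theorem 2

Distinct PMFs are linearly independent, so (7) is feasible. Its minimum is attained because $\Phi$ is continuous and coercive.

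Suppose that an attack with floor $\epsilon$ deceives, and put $X=\log[\widehat L_k(\theta_2)/\widehat L_k(\theta_1)]$. By Lemma 1, $X$ is feasible for (7). The floor implies $\widehat L_k(\theta_2)\ge\epsilon e^{X^+}$ and $\widehat L_k(\theta_1)\ge\epsilon e^{X^-}$. Summing over $\zeta$ gives $\epsilon\,\Phi(X)\le1$, so $\epsilon\le\epsilon^\circ$.

For the converse, let $X^\circ$ be a minimizer and let $X=(1+\delta)X^\circ$ with $\delta>0$. Then $X$ satisfies both constraints strictly, so $\max X\ge s$ and $\min X\le-s$. Define

$$
a=1-\epsilon\sum_\zeta e^{X^-(\zeta)},\qquad b=1-\epsilon\sum_\zeta e^{X^+(\zeta)},
$$

and suppose that

$$
a,b>0,\qquad e^{-s}\le b/a\le e^{s}.\tag{15}
$$

Then there is a PMF $w$, supported on a maximizer and a minimizer of $X$, with $\langle w,e^X\rangle=b/a$. Set

$$
\widehat L_k(\theta_1)=\epsilon e^{X^-}+aw,\qquad\widehat L_k(\theta_2)=\epsilon e^{X^+}+aw\,e^X.
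$$

Both vectors sum to one and have entries at least $\epsilon$. Their log-ratio is exactly $X$, so they deceive the network by Lemma 1.

If $\epsilon<(1-e^{-s})\epsilon^\circ$, then $a,b\in[e^{-s},1]$ for small $\delta$, and (15) holds. This proves (8). If the two sums are equal at $X^\circ$, take any $\epsilon<\epsilon^\circ$. As $\delta\to0$, both $a$ and $b$ tend to $1-\epsilon/\epsilon^\circ>0$, so (15) again holds for small $\delta$.

Finally, the minimax theorem gives

$$
\max_{\|X\|_\infty\le T}\min\{\langle P,X\rangle-s_1,\,-\langle Q,X\rangle-s_2\}=\min_{0\le\lambda\le1}\big\{T\|\lambda P-(1-\lambda)Q\|_1-\lambda s_1-(1-\lambda)s_2\big\}.
$$

Thus $T^\circ$ is the least value of $\|X\|_\infty$ over the feasible set. The last claim follows from $e^{\|X\|_\infty}\le\Phi(X)\le z\,e^{\|X\|_\infty}$. ∎

## Appendix D: Proofs of Lemma 4 and Theorem 3

*Lemma 4.* We drop the index $k$. If $\Delta=0$, the zero table gives the general bound, so assume that $\Delta>0$.

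Choose an event $E$ for which the numbers $p_\theta=L(E|\theta)$ have minimum $p_-$ and maximum $p_-+\Delta$. Put $\tau=p_-+\Delta/2$. Replacing $E$ by its complement if necessary, we may assume that $\mathcal A=\{\theta:p_\theta\ge\tau\}$ has at least $M/2$ elements. Let $\mathcal B=\Theta\setminus\mathcal A$, and choose $\theta_-\in\mathcal B$ with $p_{\theta_-}=p_-$.

Set $\delta=\Delta/(4(1-p_-))$. If $p_-\le1/2$, then $\delta\le\Delta/2\le\tau$. Otherwise, $\delta\le1/4<\tau$. Hence the following is a cost table:

$$
c(\theta)=\begin{cases}(1-\tau)1_E,&\theta\in\mathcal A,\\ \tau1_{E^c},&\theta\in\mathcal B\setminus\{\theta_-\},\\(\tau-\delta)1_{E^c},&\theta=\theta_-.\end{cases}
$$

Let $K(\theta^\star)=\sum_{\theta\ne\theta^\star}\langle L(\theta^\star),c(\theta^\star)-c(\theta)\rangle$. Write $p=p_{\theta^\star}$ and $r=(p-p_-)/\Delta\in[0,1]$. Since $\Delta\le1-p_-$, we have $\delta(1-p)\ge\Delta(1-r)/4$. There are three cases.

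- If $\theta^\star\in\mathcal A$, then $r\ge1/2$ and
$$K=|\mathcal B|(p-\tau)+\delta(1-p)\ge\Delta\big(r-\tfrac12\big)+\tfrac14\Delta(1-r)\ge\Delta/8.$$
- If $\theta^\star\in\mathcal B\setminus\{\theta_-\}$, then $r<1/2$ and
$$K=|\mathcal A|(\tau-p)+\delta(1-p)\ge\Delta/8.$$
- If $\theta^\star=\theta_-$, then
$$K=\tfrac12|\mathcal A|\Delta-\tfrac14(M-1)\Delta\ge\Delta/4.$$

Dividing by $M-1$ proves the general bound.

For $M=2$, the objective in (10) is $\min\{\langle P,x\rangle,-\langle Q,x\rangle\}$, where $x=c(\theta_1)-c(\theta_2)$ satisfies $\|x\|_\infty\le1$. Conversely, if this objective is positive at such an $x$, then $x$ takes both signs, so $(x^+,x^-)$ is a cost table with difference $x$. The value zero is attained by the zero table. This proves the first equality in (11). The second is the minimax theorem.

For the inequality, take $x=1_E-\frac12(P(E)+Q(E))$ with $E=\{\zeta:P(\zeta)>Q(\zeta)\}$. ∎

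*Theorem 3.* Fix $\theta^\star$. If $g_k>0$, then (3) and (10) give

$$
\frac1{M-1}\sum_{\theta\ne\theta^\star}\Big\langle L_k(\theta^\star),\log\frac{\widehat L_k(\theta)}{\widehat L_k(\theta^\star)}\Big\rangle\ge\gamma_kt_k-\log z_k=g_k .
$$

If $g_k=0$, the left side is zero. Multiply by $u_k$ and sum over the adversaries. By (12), the average of $R(\theta^\star,\theta)-S(\theta^\star,\theta)$ over $\theta\ne\theta^\star$ is positive. One of its terms is therefore positive, and Lemma 1 applies.

For an informative adversary, Lemma 4 shows that $g_k\to\infty$ as $\epsilon\to0$. The final assertion follows from Lemma 2. ∎

## Appendix E: Proof of Lemma 5

For each ordered pair $a\ne b$ of hypotheses, introduce a normal agent with centrality $v=(1-U)/(M(M-1))$. The matrix $A=u\mathbb 1^{\mathsf T}$ realizes all the prescribed centralities.

Put $s=S^\circ(a,b)/v$. Give this agent a binary observation whose probability of being $1$ is $h$ under $a$, is $he^{-s/h}$ under $b$, and is $h^2$ under every other hypothesis.

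As $h\to0$, all these probabilities tend to zero. The divergence between two such laws, with parameters $p$ and $q$, is therefore $p\log(p/q)+o(1)$. For the ordered pair $(a,b)$, the term $p\log(p/q)$ equals $s$. For every other ordered pair, it is $O(h\log(1/h))$. Summing over the normal agents shows that $S\to S^\circ$. ∎

## Appendix F: Proof of Theorem 4

Write $S_1=S(\theta_1,\theta_2)$ and $S_2=S(\theta_2,\theta_1)$, and define $R_1,R_2$ in the same way. Let $T=\log(1/\epsilon)$ and $X_k=\log[\widehat L_k(\theta_2)/\widehat L_k(\theta_1)]$.

*Part 1.* A deceiving attack with floor $\epsilon$ has $\|X_k\|_\infty\le T$. By Lemma 1 and (11),

$$
\max\{S_1,S_2\}\le R_1+R_2=\sum_{k\in\mathcal N^m}u_k\langle L_k(\theta_1)-L_k(\theta_2),X_k\rangle\le2T\sum_{k\in\mathcal N^m}u_k\Delta_k\le4T\sum_{k\in\mathcal N^m}u_k\gamma_k .
$$

At floor $\kappa\epsilon^4$, every informative adversary has $g_k\ge\gamma_k(4T+\log2)$. Uninformative adversaries have $\gamma_k=0$. Hence (12) holds.

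*Part 2.* Fix $\eta\in(0,1/8)$. Adversary 1 has the PMFs $P=(2\eta,1-2\eta)$ and $Q=(\eta,1-\eta)$. Adversary 2 observes a fair coin under both hypotheses. Taking $\lambda=(1-\eta)/(2-3\eta)$ in (11) gives

$$
\gamma_1\le\frac{\eta}{2-3\eta}.
$$

Suppose that a network-independent rule has the stated property. Fix a small $\epsilon$, and let $X_1,X_2$ be the log-ratios chosen by the rule at floor $\epsilon'=\kappa'\epsilon^\beta$. If $b$ is the average of the two entries of $X_2$, then the rule yields

$$
R_1=u_1\langle P,X_1\rangle+u_2b,\qquad R_2=-u_1\langle Q,X_1\rangle-u_2b.
$$

We first show that $b=0$. Otherwise, one of $R_1,R_2$ is negative when $u_1/u_2$ is small, so the rule fails. On the other hand, $g_1>0$ at floor $\epsilon$. By Lemma 5, there is a network with these centralities and with $S_1,S_2<u_1g_1$. Theorem 3 deceives this network at floor $\epsilon$, which is a contradiction.

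Since $b=0$, relation (11) gives an index $j\in\{1,2\}$, not depending on the network, for which the rule satisfies

$$
R_j\le u_1\gamma_1\log(1/\epsilon').\tag{16}
$$

We now construct a network that an informed attack deceives at floor $\epsilon$. Take $u_1=1/4$ and $u_2=2wu_1$, where $w=1-2\eta-\eta^2$ if $j=1$, and $w=1-4\eta+\eta^2$ if $j=2$. Let

$$
\widehat L_1(\theta_1)=\widehat L_2(\theta_1)=(\epsilon,1-\epsilon),\qquad\widehat L_1(\theta_2)=(1-\epsilon,\epsilon),\qquad\widehat L_2(\theta_2)=\big(\tfrac12,\tfrac12\big).
$$

For this attack,

$$
R_1=u_1(4\eta-1+w)T+O(1),\qquad R_2=u_1(1-2\eta-w)T+O(1).
$$

By the choice of $w$, we have $R_j=u_1(2\eta-\eta^2)T+O(1)$ and $R_{3-j}=u_1\eta^2T+O(1)$.

Use Lemma 5 to choose a network with $|S_j-u_1(2\eta-2\eta^2)T|<1$ and $S_{3-j}<1$. For large $T$, the informed attack deceives this network, so the rule must deceive it as well. Lemma 1 and (16) then give

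$$
u_1\gamma_1(\beta T-\log\kappa')\ge u_1(2\eta-2\eta^2)T-1 .
$$

Letting $T\to\infty$ yields $\beta\ge2(1-\eta)(2-3\eta)$. For $\beta<4$, this fails when $\eta$ is small enough. ∎

## Appendix G: Proof of Theorem 5

By Lemma 1, an attack enforces $\sigma$ if $\sigma(\theta^\star)$ is the unique maximizer of $R(\theta^\star,\cdot)-S(\theta^\star,\cdot)$ for every $\theta^\star$. Conversely, enforcement requires $\sigma(\theta^\star)$ to be a maximizer.

*Condition 2 implies condition 1.* Define the tables $c'_k=(\min_{\ell\in\mathcal N^m}u_\ell/u_k)\,c_k$. By (13), $G_{c'}(\theta^\star,\sigma(\theta^\star))>G_{c'}(\theta^\star,\theta)$ for all $\theta\ne\sigma(\theta^\star)$. Use these tables in (2). By (4), for all large $t$ we have

$$
R(\theta^\star,\sigma(\theta^\star))-R(\theta^\star,\theta)>S_{\max}\quad\text{for all }\theta^\star\text{ and all }\theta\ne\sigma(\theta^\star).
$$

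Hence $\sigma$ is enforced.

*Condition 1 implies condition 2.* By Lemma 5, there is a network in which $S(\theta^\star,\sigma(\theta^\star))>U\log z+1$ for every $\theta^\star$, while all other entries of $S$ are less than $1$. An attack that enforces $\sigma$ in this network satisfies

$$
R(\theta^\star,\sigma(\theta^\star))-R(\theta^\star,\theta)>U\log z\quad\text{for all }\theta\ne\sigma(\theta^\star).
$$

Represent the attack by tables $c$ as in Lemma 3. Then (4) gives $G_c(\theta^\star,\sigma(\theta^\star))>G_c(\theta^\star,\theta)$. This is (13) for the tables $u_kc_k$.

*Linear independence is sufficient.* Fix $\sigma$. For each $\theta$ in its range, linear independence provides vectors $f_{k,\theta}$ such that

$$
\sum_k\langle L_k(\theta^\star),f_{k,\theta}\rangle=1_{\{\sigma(\theta^\star)=\theta\}}\quad\text{for all }\theta^\star .
$$

It follows that $m_\theta=\sum_k\max_\zeta f_{k,\theta}(\zeta)\ge1$. Define

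$$
c_k(\theta)=\frac{\max_\zeta f_{k,\theta}(\zeta)-f_{k,\theta}}{m_\theta}.
$$

Each of these vectors is nonnegative and has a zero entry. Their total cost is

$$
\sum_k\langle L_k(\theta^\star),c_k(\theta)\rangle=1-\frac{1_{\{\sigma(\theta^\star)=\theta\}}}{m_\theta}.
$$

It remains to treat the hypotheses outside the range. Fix $a$ in the range. Since $\sigma(a)\ne a$, the total cost of $a$ equals $1$ when $\theta^\star=a$. By Assumption 1, it is then positive for every $\theta^\star$. For $\theta$ outside the range, set $c_k(\theta)=B\,c_k(a)$, with $B$ large enough that the total cost is at least $1$ for every $\theta^\star$.

For every $\theta^\star$, the hypothesis $\sigma(\theta^\star)$ now has total cost below $1$, and all others have total cost at least $1$. Rescaling all vectors by a common constant gives cost tables that satisfy (13).

*Linear independence is necessary.* Suppose that $\sum_\theta\alpha_\theta L_k(\theta)=0$ for every adversary $k$, with $\alpha\ne0$. Summing over the alphabet gives $\sum_\theta\alpha_\theta=0$, so there are $a,b$ with $\alpha_a>0>\alpha_b$. Define $\sigma(\theta)=b$ if $\alpha_\theta>0$, and $\sigma(\theta)=a$ otherwise. This is a deception map.

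If (13) held, then $h(\theta)=\sum_k\langle L_k(\theta),c_k(a)-c_k(b)\rangle$ would be positive when $\alpha_\theta>0$ and negative otherwise. Hence $\sum_\theta\alpha_\theta h(\theta)>0$. But the linear dependence makes this sum zero, which is a contradiction. ∎
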